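# Empirical Bayes Hyperparameter Selection for Latent Dirichlet Allocation with Fewer Documents Than Topics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latent Dirichlet Allocation (LDA) with an asymmetric prior has one hyperparameter for each of its $T$ topics, and it has been argued that the empirical Bayes estimate of so many hyperparameters requires a huge corpus. We show that the estimate can be consistent, up to the order of the topics, when there are fewer documents than topics. Suppose that $D\le T$ documents of length $n$ are drawn from the model, with length and vocabulary size at most polynomial in $T$. Suppose also that the total mass $A$ of the prior is bounded, that expected topic shares lie between an inverse polynomial and $T^{-3/4}$, that topics are diffuse, and that documents are long enough for two on the same topic to be recognized. The maximizer of the marginal likelihood subject to these restrictions then recovers the sorted topic shares with $\ell_1$ error $O(\sqrt{T/(K\log T)})+o(1)$, where $K\asymp D(1+A\log n)$. A matching minimax lower bound holds even if the latent topic assignments are revealed. We also consider iid documents from an arbitrary distribution. When hyperparameters range over a hypercube and predictive log likelihood is averaged over corpus sizes, the empirical Bayes choice loses at most $D^{-2/5}$ per word, up to logarithmic factors, against every fully Bayes rule. In an example, it beats every rule based on iid gamma priors by a constant per word.

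*Key words and phrases:* Asymmetric Dirichlet prior, empirical Bayes inference, label switching, minimax rate, profile maximum likelihood, topic modelling.

# 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) describes a corpus of $D$ documents, written in a vocabulary of $V$ words, in terms of $T$ topics. Document $d$ consists of words $w_{d1},\ldots,w_{dn_d}$, and $\boldsymbol w$ denotes the whole corpus. For a hyperparameter $h=(\alpha_1,\ldots,\alpha_T,\eta)$, the corpus arises in three stages.

1. Topics $\beta_1,\ldots,\beta_T$ are drawn independently from $\mathrm{Dir}_V(\eta,\ldots,\eta)$.
2. Independently of the topics, proportions $\theta_1,\ldots,\theta_D$ are drawn independently from $\mathrm{Dir}_T(\alpha_1,\ldots,\alpha_T)$.
3. Independently at each position $(d,i)$, a label $z_{di}$ is drawn from $\theta_d$, and then $w_{di}$ is drawn from $\beta_{z_{di}}$.

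We write $P_h$ for the resulting law and $m_{\boldsymbol w}(h)=P_h(\boldsymbol w)$ for the marginal likelihood. An empirical Bayes estimate $\hat h$ is a maximizer of $m_{\boldsymbol w}$. We call $A=\sum_t\alpha_t$ the total mass and $\pi=\boldsymbol\alpha/A$ the vector of topic shares. Permuting the $\alpha_t$'s leaves $m_{\boldsymbol w}$ unchanged, so only the decreasing rearrangement $\pi^\downarrow$ can be estimated.

George and Doss (2018) and Xia and Doss (2020) developed Monte Carlo methods for computing $\hat h$. Their theorems concern the Monte Carlo error for a fixed corpus, and leave open whether $\hat h$ is a good estimate. Xia and Doss (2020, Section 4.2.2), whose work was motivated by the asymmetric prior, advise against that prior when $T$ is large. They argue that even the exact maximizer would then be inaccurate without a huge number of documents. Yet optimized asymmetric priors perform well empirically (Wallach et al., 2009), and have been used with $10^5$ or more topics (Wang et al., 2014). We ask how many documents are really needed.

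Earlier theory that bears on this question is of two kinds. The first studies identification and estimation of the LDA parameters through moments of the documents; see Anandkumar et al. (2012), Do et al. (2025), Jiang (2026), and Nguyen and Ho (2027). There $\boldsymbol\alpha$ is recovered together with the topics, which is impossible when most topics are absent from the corpus.

The second kind concerns an iid sample observed directly from a distribution $\pi$ on $T$ points. The vector $\pi^\downarrow$ can be estimated consistently, uniformly in $\pi$, exactly when the sample size is of larger order than $T/\log T$ (Valiant and Valiant, 2011; Han et al., 2018). One estimator which does so is the profile maximum likelihood estimator of Orlitsky et al. (2004), which maximizes the likelihood summed over all relabellings (Acharya et al., 2017; Han and Shiragur, 2021). This work is the closest to ours.

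Our starting point is that the marginal likelihood of LDA is also a sum over relabellings. Thus $\hat h$ is a profile maximum likelihood estimator for a sample that is hidden: no label is observed, the topics are unknown, and each document blends several of them. Our main result is that, under conditions A1–A3 of Section 3, hiding the sample costs only a constant factor in the size of the corpus. The conditions require $D\le T$, bounded total mass, no dominant topic, diffuse topics and sufficiently long documents, and they restrict both the true hyperparameter and the maximization. When $A$ is fixed and the document length is a power of $T$, the threshold for consistency is
$$D\gg T/\log^2T .$$
Just above this threshold, only a vanishing fraction of the topics contribute even one word to the corpus.

As in Acharya et al. (2017) and Han and Shiragur (2021), the proof combines a small covering of the parameter space with tests whose errors are exponentially small. Their tests use the observed counts of the labels, and the main work here is to construct tests from the words alone.

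Section 2 gives the covering. Section 3 states the consistency theorem and the lower bound. Section 4 treats prediction, allowing the model to be wrong, and compares the empirical Bayes and fully Bayes methods. Section 5 discusses limitations. The proofs of the theorems are in the Appendix.

# 2 The Marginal Likelihood as a Symmetric and Nearly Log-Convex Function

Here we show that the maximum of $m_{\boldsymbol w}$ is nearly attained on a fixed finite set whose log-cardinality grows only polylogarithmically with $T$. Assume that $n_d\le n$ for all $d$, and put $N=Dn\ge2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The labels in a document can be generated by an urn (Blackwell and MacQueen, 1973). After $i$ labels have been produced, the next is a fresh draw from $\pi$ with probability $A/(A+i)$, and is otherwise a copy of a uniformly chosen earlier label. The expected number of fresh draws in the corpus is
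$$K(A)=\sum_{d=1}^D\sum_{i=0}^{n_d-1}\frac{A}{A+i}\le N .$$
This is the prior mean of the sum of the augmentation variables $I_{dt}$ of Xia and Doss (2020). It will play the role of the sample size.

Write $(x)_k=x(x+1)\cdots(x+k-1)$. Let $n_{dt}$ count the labels equal to $t$ in document $d$, let $N_{tv}$ count the occurrences of word $v$ with label $t$, and let $N_t=\sum_vN_{tv}$. Then
$$m_{\boldsymbol w}(h)=\sum_{\boldsymbol z}\ \prod_{d}\frac{\prod_t(\alpha_t)_{n_{dt}}}{(A)_{n_d}}\ \prod_t\frac{\prod_v(\eta)_{N_{tv}}}{(V\eta)_{N_t}} .\tag{2.1}$$
Fix $\eta$ and regard $m_{\boldsymbol w}$ as a function of $u=(\log\alpha_1,\ldots,\log\alpha_T)$. By (2.1), $\log m_{\boldsymbol w}=\Phi-\Psi$, where $\Psi=\sum_d\sum_{i<n_d}\log(A+i)$ and $e^\Phi$ is a polynomial in $\boldsymbol\alpha$ with nonnegative coefficients. Hence $\Phi$ is convex in $u$. The second derivative of $\Psi$ in a direction $v$ is at most $K(A)\|v\|_\infty^2$, and $K(2A)\le2K(A)$. Therefore
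$$\log m_{\boldsymbol w}(u+v)\ge\log m_{\boldsymbol w}(u)+\langle\nabla\log m_{\boldsymbol w}(u),v\rangle-K(A)\|v\|_\infty^2\qquad\text{if }\|v\|_\infty\le\tfrac12 .\tag{2.2}$$
Each term of (2.1) is a ratio involving at most $4N$ linear factors. So rounding every coordinate of $\log h$ to a multiple of $1/N$ changes $\log m_{\boldsymbol w}$ by at most $4$.

Let $\mathcal H=[1/M,M]^{T+1}$ with $M\ge e$, let $\ell=\log(MNTV)$, and let $0<\delta\le1/2$. Define $\mathcal N$ to be the set of hyperparameters for which

- every coordinate of $\log h$ is a multiple of $1/N$ of modulus at most $1+\log M$, and
- $\boldsymbol\alpha$ is sorted and takes at most $2\delta^{-1}\log M+4$ distinct values.

Listing the values and their multiplicities shows that
$$\log|\mathcal N|\le C\ell^2/\delta .\tag{2.3}$$

**Proposition 1** *Let $\boldsymbol w$ be any corpus with at most $N$ words.*

*1. For every $h\in\mathcal H$ there is $g\in\mathcal N$ with $\log m_{\boldsymbol w}(g)\ge\log m_{\boldsymbol w}(h)-K(A)\delta^2-4$ whose coordinates, after reordering the topics, are within a factor $e^{\delta+1/N}$ of those of $h$.*

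*2. If $\hat h$ maximizes $m_{\boldsymbol w}$ over $\mathcal H$, there is $g\in\mathcal N$ such that*
$$\log m_{\boldsymbol w}(g)\ge\log m_{\boldsymbol w}(\hat h)-N\delta^2-4\quad\text{and}\quad\log m_{\boldsymbol w'}(\hat h)\ge\log m_{\boldsymbol w'}(g)-N\delta^2-4$$
*for every corpus $\boldsymbol w'$ with at most $N$ words.*

*Proof.* For part 1, round each $u_t$ to a multiple of $\delta$, upward if the corresponding partial derivative is positive and downward otherwise. The linear term in (2.2) is then nonnegative. Finish by rounding to multiples of $1/N$ and sorting.

For part 2, let the topics with $\hat u_t=\log M$ form one group and those with $\hat u_t=-\log M$ another. Group the remaining topics by the interval $[j\delta,(j+1)\delta)$ that contains $\hat u_t$. Let $\bar u$ replace each coordinate by its group mean, and put $v=\bar u-\hat u$.

Apply (2.2) to $\boldsymbol w$ at $\hat u$. The linear term vanishes, because the gradient is zero in the interior coordinates and $v$ is zero in the others. Next apply (2.2) to $\boldsymbol w'$ at $\bar u$, in the direction $-v$. By symmetry the gradient at $\bar u$ is constant on each group, while $v$ sums to zero on each group, so the linear term vanishes again. Round and sort as before. $\square$

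Taking $\delta=N^{-1/3}/2$ in part 1 and summing over all corpora with given document lengths, we get
$$\log\sum_{\boldsymbol w}\max_{h\in\mathcal H}m_{\boldsymbol w}(h)\le CN^{1/3}\ell^2 .\tag{2.4}$$
For directly observed samples, a bound with this exponent is due to Acharya et al. (2013).

# 3 Consistency of the Empirical Bayes Estimate When There Are Fewer Documents Than Topics

Section 3.1 states the upper and lower bounds, and Section 3.2 describes the statistic on which the upper bound rests.

## 3.1 The Rate of Convergence and Its Optimality

Fix a constant $B\ge2$. We let $T\to\infty$, with all other quantities depending on $T$, and we give every document the same length $n$. The results refer to the following conditions.

A1 $\ D\le T$, $\ n\le T^B$, $\ V\le T^B$, and $\log n/\log\log T\to\infty$.

A2 $\ A\le B$, $\ \min_t\alpha_t\ge T^{-B}$, and $\max_t\pi_t\le T^{-3/4}$.

A3 $\ \eta\le B$ and $n^{1/B}\le V\eta\le n^{2-1/B}$.

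Let $\mathcal H_T$ be the set of hyperparameters that satisfy A2 and A3. On this set $K(A)\asymp D(1+A\log n)$.

Bounded total mass is the scaling of the common defaults $\alpha_t=1/T$ and $\alpha_t=50/T$. Condition A2 allows a topic to be $T^{1/4}$ times as prevalent as the average. In A3, $V\eta$ is the order of the effective number of words in a topic, and the upper bound makes two documents on the same topic share many words. Documents may still be much shorter than the vocabulary: $V=T$, $n=T^{0.6}$, $\eta=1/2$ is allowed when $B\ge3$.

**Theorem 1** *Assume A1. Let the corpus be drawn from $P_{h_0}$ with $h_0\in\mathcal H_T$, put $K=K(A_0)$, and let $\hat h$ be any maximizer of $m_{\boldsymbol w}$ over $\mathcal H_T$. Then, uniformly in $h_0$,*
$$E\|\hat\pi^\downarrow-\pi_0^\downarrow\|_1\le C\sqrt{\frac{T}{K\log T}}+o(1),$$
*where $C$ depends only on $B$. If $K\ge T/\log T$, then also $\hat A-A_0\to0$ and $\hat\eta/\eta_0\to1$ in probability.*

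**Theorem 2** *Assume A1. Let $T^{2-B}\le A\le B$, let $\eta$ satisfy A3, and put $K=K(A)$. Every estimator $\tilde\pi$, even one that is given $A$, $\eta$, $\boldsymbol\beta$ and $\boldsymbol z$ in addition to $\boldsymbol w$, satisfies*
$$\sup E\|\tilde\pi-\pi^\downarrow\|_1\ge c\min\Big\{1,\sqrt{\frac{T}{K\log T}}\Big\}-o(1),$$
*where the supremum is over all $\pi$ with $(A\pi,\eta)\in\mathcal H_T$.*

The proofs are in Appendices A and B. For each total mass in the range of Theorem 2, they show that $\hat h$ is uniformly consistent up to the order of the topics if
$$D(1+A\log n)\gg T/\log T,$$
and that no estimator is uniformly consistent otherwise.

The expected number of topics that appear in the corpus is at most $K$. When $T/\log T\ll K\ll T$, the estimate therefore recovers the collection of shares although almost every topic is unseen. It cannot attach the right share to each individual topic, and for that task the caution of Xia and Doss (2020) stands.

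## 3.2 How the Words Reveal the Sorted Shares

We outline the construction informally. The number of word matches between documents $d$ and $e$, centered and scaled, estimates $\langle\theta_d,\theta_e\rangle$. Matching a document against itself identifies the documents that are almost entirely on one topic, and we call these *probes*. They may be a vanishing fraction of the corpus, but their topics are nearly an iid sample from $\pi$.

A probe on topic $t$ detects even a small amount of that topic in another document. The number of documents in which it does so is approximately Poisson, with mean of order $K\pi_t$. This is why $K$, rather than $D$, is the sample size. Deconvolving these Poisson counts estimates $\sum_tf(\pi_t)$ for any Lipschitz function $f$, and such sums determine $\pi^\downarrow$.

To control $\hat h$, the statistic must work under every competing hyperparameter, with an error probability much smaller than $1/|\mathcal N|$. At that level of probability some topics and documents are atypical, so we cap the number of probes that one document may affect. The statistic appears only in the proof and plays no part in the definition of $\hat h$.

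# 4 Evaluation of the Empirical Bayes Choice by Predictive Likelihood

We now drop conditions A1–A3. Section 4.1 shows that $\hat h$ predicts nearly as well as any fully Bayes rule, and Section 4.2 shows that it can predict much better than the usual ones.

## 4.1 An Oracle Inequality That Does Not Assume the Model

Let the documents be iid from an arbitrary distribution $P$ on documents of length at most $n$. Define
$$s_d(h)=E_P\log\frac{m_{\boldsymbol w_1,\ldots,\boldsymbol w_{d+1}}(h)}{m_{\boldsymbol w_1,\ldots,\boldsymbol w_d}(h)},\qquad\bar s(h)=\frac1D\sum_{d=0}^{D-1}s_d(h)=\frac1DE_P\log m_{\boldsymbol w}(h).$$
Thus $s_d(h)$ is the expected log predictive likelihood of a new document after training on $d$ documents. In particular, $s_{D-1}(h)$ is the expected logarithm of the posterior predictive likelihood score of Xia and Doss (2020). The telescoping identity above is well known; see Fong and Holmes (2020).

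For a prior $\Pi$ on $h$, define $\bar s(\Pi)$ in the same way, with $m_{\boldsymbol w}(\Pi)=\int m_{\boldsymbol w}(h)\,d\Pi(h)$ in place of $m_{\boldsymbol w}(h)$. Note that $\bar s(\hat h)$ evaluates the selected hyperparameter on fresh data.

**Theorem 3** *Let $T$ and $V$ be arbitrary, let $\hat h$ maximize $m_{\boldsymbol w}$ over $\mathcal H=[1/M,M]^{T+1}$, and let $\ell=\log(MNTV)$. There is an absolute constant $C$ for which the following hold.*

*1. For every $P$ and every prior $\Pi$ on $\mathcal H$, point masses included,*
$$E\,\bar s(\hat h)\ge\bar s(\Pi)-Cn\ell^2D^{-2/5}.$$

*2. Suppose the documents have length $n$ and come from the LDA model with $h_0\in\mathcal H$, and let $P$ be their distribution given $\boldsymbol\beta$. Then for $1\le k\le D$,*
$$E\Big[\frac1k\sum_{d=D-k}^{D-1}\big(s_d(h_0)-s_d(\hat h)\big)\Big]\le\frac{Cn\ell^2D^{3/5}}{k}.$$

The proof is in Appendix C. The number of hyperparameters enters only through its logarithm. In part 2 we may take $k=\lceil D^{4/5}\rceil$, which compares $\hat h$ with the true hyperparameter at corpus sizes $(1-o(1))D$.

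## 4.2 Comparison with Fully Bayes Methods Based on Gamma Priors

Xia and Doss (2020, Section 4.3) compared the empirical Bayes choice numerically with gamma priors in the symmetric model, and found it usually better and never much worse. For the asymmetric model, Theorem 3 proves the second of these observations for priors on $\mathcal H$ and the averaged score. The next result shows that the advantage can persist as the corpus grows.

**Theorem 4** *Let $D=T=100J$, $V=T^3$ and $M=T^5$, and let each document be a single word drawn uniformly from a set of $J$ words. Let $\Pi$ be any proper prior under which, given possibly random $(a,b,\eta)$, the $\alpha_t$'s are iid gamma with shape $a$ and rate $b$. There is an absolute constant $c>0$ such that for all large $J$ and all such $\Pi$,*
$$E\,\bar s(\hat h)\ge\bar s(\Pi)+c .$$

The proof is in Appendix D. The failure is due to the gamma family: by Proposition 1, the uniform prior on $\mathcal N$ with $\delta=N^{-1/3}/2$ has log marginal likelihood at least $\log m_{\boldsymbol w}(\hat h)-CN^{1/3}\ell^2$ for every corpus.

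# 5 Discussion

Label switching is usually treated as an obstacle to fitting an asymmetric prior. The results above rest on it, since it is the symmetry of the marginal likelihood that makes the covering of Section 2 small.

The results have several limits. They concern the maximizer itself and do not say how to compute it. Theorem 1 is asymptotic, and its conditions constrain the maximization as well as the truth. We have not treated dominant topics, unbounded total mass, $D>T$, or documents too short for A3, and the threshold may differ in those cases. We do not claim that the exponent $3/4$ in A2 or the exponent $2/5$ in Theorem 3 is optimal.

# Appendix

For a nonnegative vector $p$, put $U_p(x)=\#\{t:p_t>x\}$. We use the identities
$$\|p^\downarrow-q^\downarrow\|_1=\int_0^\infty|U_p-U_q|\,dx=\max_f\Big(\sum_tf(p_t)-\sum_tf(q_t)\Big),\tag{A.1}$$
where $f$ ranges over 1-Lipschitz functions with $f(0)=0$. The maximum is attained when $f'$ is the sign of $U_p-U_q$.

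## A Proof of Theorem 1

Put
$$L=\log T,\qquad\tau=n^{-1/(1000B^2)},\qquad\rho=T^{-0.72}.$$
The loss never exceeds 2, so we may assume $K\ge T/L$. Then $D\ge cT/L^2$.

Let $\mathcal H^+$ consist of the hyperparameters whose coordinates are within a factor 2 of those of a point of $\mathcal H_T$. Below, $g=(\boldsymbol\alpha,\eta)$ is a point of $\mathcal H^+$ with total mass $A$ and shares $\pi$, and $\kappa=V\eta$. Probabilities are under $P_g$ unless stated otherwise. Constants depend only on $B$, all estimates are uniform in $g$ and $h_0$, and $T$ is large. We have
$$A,\eta\le2B,\qquad\pi_t\le4T^{-3/4},\qquad T^{-0.001}\le\tau=o(1),\qquad\tau^{4A}\ge T^{-0.01}.$$
By A1 and A3, $\tau^8\min(\kappa,n,n^2/\kappa)$ exceeds every fixed power of $L$.

An event is *rare* if its probability is $O(e^{-cL^2})$, and *negligible* if its probability is $O(\exp(-T^{0.35}))$.

### A.1 Three Preliminary Lemmas

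Let $\hat p_d$ and $\hat q_d$ be the empirical distributions of the first and the last $\lfloor n/2\rfloor$ words of document $d$, and put $R_{de}=\langle\hat p_d,\hat q_e\rangle-1/V$. Call the pair $(d,e)$, with $d=e$ allowed, *accurate* if
$$|\kappa R_{de}-\langle\theta_d,\theta_e\rangle|\le C_1\tau^4,$$
where $C_1$ is a sufficiently large constant.

**Lemma 1** *Outside a negligible event determined by $\boldsymbol\beta$, there is a set $\mathcal B$ of topics, also determined by $\boldsymbol\beta$, with the properties below. Call document $d$ clean if $\sum_{t\in\mathcal B}\theta_{dt}\le\tau^4/\kappa$.*

*1. Given $\boldsymbol\beta$, a document is unclean with probability at most $T^{-0.34}$.*

*2. Given $\boldsymbol\beta$, $\theta_d$ and $\theta_e$, with $d$ and $e$ clean, it is rare for $(d,e)$ to be inaccurate.*

*3. With probability tending to 1, $\mathcal B$ is empty.*

*Proof.* Write $\beta_{tv}=\xi_{tv}/\sum_{v'}\xi_{tv'}$, where the $\xi_{tv}$ are iid gamma with shape $\eta$ and rate 1. Fix $s$ and $t$, possibly equal. It is rare for any $\xi_{sv}$ or $\xi_{tv}$ to exceed $L^2$. The sums $\sum_v\xi_{tv}$ and $\sum_v\xi_{sv}\xi_{tv}$ have means $\kappa$ and $\kappa(\eta+1\{s=t\})$, and the second moments of their terms add up to $O(\kappa)$. Truncating the $\xi$'s at $L^2$ changes the means by $o(1)$. By Bernstein's inequality, a truncated sum deviates from its mean by $\tau^4\kappa$ with probability at most $2\exp(-c\tau^8\kappa/L^4)$. So, outside a rare event,
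$$\big|\kappa(\langle\beta_s,\beta_t\rangle-1/V)-1\{s=t\}\big|\le C\tau^4\quad\text{and}\quad\|\beta_s\|_\infty,\|\beta_t\|_\infty\le2L^2/\kappa .\tag{A.2}$$

Call $\{s,t\}$ bad if (A.2) fails, and let $\mathcal B$ be the union of a maximal family of disjoint bad sets. A union bound gives part 3. Disjoint sets are bad independently, so the probability that $r=\lceil T^{0.4}\rceil$ disjoint bad sets exist is at most $(CT^2e^{-cL^2})^r$, which is negligible. Outside this event $|\mathcal B|\le2r$. Moreover, (A.2) holds for all $s,t\notin\mathcal B$.

Take $\lceil\kappa/\tau^4\rceil$ iid labels from $\theta_d$. In the urn representation they involve $O(L)$ fresh draws on average, so they meet $\mathcal B$ with probability $O(LrT^{-3/4})=O(LT^{-0.35})$. If $d$ is unclean, they meet $\mathcal B$ with conditional probability at least $1-e^{-1}$. This proves part 1.

Let $d$ and $e$ be clean, and put $p_d=\sum_t\theta_{dt}\beta_t$. From (A.2),
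$$\|p_d\|_\infty,\|p_e\|_\infty\le3L^2/\kappa,\qquad\kappa(\langle p_d,p_e\rangle-1/V)=\langle\theta_d,\theta_e\rangle+O(\tau^4).$$
Outside a rare event, Hoeffding's inequality puts $\kappa\langle\hat p_d,p_e\rangle$ within $\tau^4$ of $\kappa\langle p_d,p_e\rangle=O(1)$, and Chernoff's bound gives $\|\hat p_d\|_\infty\le CL^2(1/\kappa+1/n)$. Given such a $\hat p_d$, the quantity $\kappa\langle\hat p_d,\hat q_e\rangle$ is an average of $\lfloor n/2\rfloor$ iid nonnegative variables with mean $O(1)$, each at most $CL^2(1+\kappa/n)$. By Bernstein's inequality it deviates from its mean by $\tau^4$ with probability at most $2\exp(-c\tau^8\min(n,n^2/\kappa)/L^2)$. This proves part 2. $\square$

Define $\sigma(A)=\int_\tau^1A(1-x)^{A-1}x^{-1}\,dx$ and $\sigma_0=\sigma(A_0)$.

**Lemma 2** *We have $\sigma_0\ge c(1+A_0\log n)$, and the following hold uniformly in $t$.*

*1. $P(\theta_{dt}>1-y)=(1+o(1))\pi_ty^A$ for $\tau^4\le y\le\tau$.*

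*2. $P(\theta_{dt}>x)=(1+o(1))\pi_t\sigma_0$ if $x=\tau+O(\tau^2)$ and $A=A_0+O(\tau^2)$.*

*Proof.* The first claim follows from $\sigma(A)\ge(1-\tau)^A\ge1/2$ and from integrating over $[\tau,1/2]$.

Put $A'=A-\alpha_t$. The variable $\theta_{dt}$ is $\mathrm{Beta}(\alpha_t,A')$, with normalizing constant
$$\frac{\Gamma(A)}{\Gamma(\alpha_t)\Gamma(A')}=\pi_tA'\frac{\Gamma(A+1)}{\Gamma(\alpha_t+1)\Gamma(A'+1)}.$$
Since $\alpha_t=O(T^{-3/4})$, its density on $[\tau/2,1)$ is $(1+o(1))\pi_tA'(1-x)^{A'-1}x^{-1}$. Integration gives part 1, and gives part 2 with $\sigma(A')$ in place of $\sigma_0$. Integration by parts yields
$$\sigma(A)=\tau^{-1}(1-\tau)^A-\int_\tau^1x^{-2}(1-x)^A\,dx,$$
so $|\sigma'(A)|=O(\log(1/\tau))$. Hence $\sigma(A')=\sigma_0+o(1)$. $\square$

The next lemma is a form of the Poisson approximation used by Han et al. (2018) and Han and Shiragur (2021). We prove it by Gaussian deconvolution.

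**Lemma 3** *Let $F$ be 1-Lipschitz with $F(0)=0$, let $\psi(\lambda)=F(\lambda)/\lambda$, and let $\Omega\ge1$. There is a function $b$ on the nonnegative integers with $\|b\|_\infty\le Ce^{\Omega^2}$ such that $\tilde\psi(\lambda)=E\,b(\mathrm{Poisson}(\lambda))$ satisfies $|\tilde\psi|\le1$ and*
$$|\tilde\psi(\lambda)-\psi(\lambda)|\le C/(\Omega\sqrt\lambda)\qquad\text{for }\lambda>0.$$

*Proof.* We have
$$|\psi|\le1,\qquad|\psi(\lambda')-\psi(\lambda)|\le2|\lambda'-\lambda|/\lambda .\tag{A.3}$$
So $\chi(x)=\psi(x^2/2)$ satisfies $|\chi(y)-\chi(x)|\le6|y-x|/|x|$.

Fix an even Schwartz probability density $k$ whose Fourier transform $\hat k$ is supported in $[-1,1]$, and put $k_\Omega(x)=\Omega k(\Omega x)$. Then $|\chi*k_\Omega|\le1$ and $|\chi*k_\Omega(x)-\chi(x)|\le C/(\Omega|x|)$. Let $q$ have Fourier transform $\hat k(\omega/\Omega)e^{\omega^2/2}$. The convolution of $q$ with the standard normal density is $k_\Omega$, and
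$$\|q\|_1\le C(\|\hat q\|_2+\|\hat q'\|_2)\le Ce^{\Omega^2}.$$

Define $b(j)=E[(\chi*q)(\sqrt{W_j})]$, where $W_j$ is chi-square with $2j+1$ degrees of freedom. If $j$ is Poisson with mean $\lambda$, then $W_j$ has the noncentral chi-square law of $(Z+\sqrt{2\lambda})^2$, with $Z$ standard normal. As $\chi*q$ is even, $\tilde\psi(\lambda)=\chi*k_\Omega(\sqrt{2\lambda})$. $\square$

### A.2 Construction and Analysis of the Tests

The objects defined here depend on the corpus and on $h_0$, but not on $g$. Call the first $D_1=\lfloor D/2\rfloor$ documents *candidates* and the other $D_2$ documents *references*. Put $G_{de}=V\eta_0R_{de}$. The set of *probes* is
$$S=\{d\le D_1:G_{dd}>1-2\tau^2\}.$$
A reference $e$ is *linked* to a probe $d$ if $G_{de}>\tau$. It is *admissible* if it is linked to at most $\rho|S|$ probes. Let $X_d$ be the number of admissible references linked to $d$.

Let $\mathcal E$ be the event that the following three statements hold.

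E1 At most $T^{0.7}$ candidates have $G_{dd}>1+\tau^3$, and at least $T^{0.8}$ have $G_{dd}>1-\tau^3$.

E2 The average over candidates of $G_{dd}$, truncated to $[0,1]$, is within $\tau^2$ of $1/(1+A_0)$.

E3 Every reference is admissible.

Put $\mu=D_2\sigma_0$, so that $\mu\ge cK$ by Lemma 2. Given a 1-Lipschitz $f$ with $f(0)=0$, take $b$ from Lemma 3 with $F(\lambda)=\mu f(\lambda/\mu)$ and $\Omega^2=L/100$. Thus $\|b\|_\infty\le CT^{0.01}$ and $\psi(\mu\pi_t)=f(\pi_t)/\pi_t$. Define
$$Z_f=\frac1{|S|}\sum_{d\in S}b(X_d),$$
with $Z_f=0$ if $S$ is empty.

**Lemma 4** *There are numbers $\epsilon_T=C\sqrt{T/(KL)}+o(1)$ such that, uniformly in $f$ and $g\in\mathcal H^+$:*

*1. $\mathcal E$ is $P_g$-negligible unless*
$$|\eta_0/\eta-1|\le3\tau^3\quad\text{and}\quad|A-A_0|\le C\tau^2 .\tag{A.4}$$

*2. $\mathcal E\cap\{|Z_f-\sum_tf(\pi_t)|>\epsilon_T\}$ is $P_g$-negligible.*

*3. $P_{h_0}(\mathcal E)\to1$.*

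*Proof.* Condition on a $\boldsymbol\beta$ outside the exceptional event of Lemma 1. The documents are then iid. In Steps 1–4 we discard a bounded number of further negligible events.

*Step 1: the candidates.* Call a candidate $d$ *regular* if

- it is clean and $(d,d)$ is accurate, and
- given $\theta_d$ and $\boldsymbol w_d$, the probability that a reference $e$ is clean while $(d,e)$ is inaccurate is at most $T^{-2}$.

By Lemma 1 and Markov's inequality, a candidate is irregular with probability at most $2T^{-0.34}$. By Chernoff's bound we may assume that at most $T^{0.7}$ are irregular.

Let $x_d$ be the topic with the largest weight in $\theta_d$, and put $y_d=1-\theta_{dx_d}$. Then
$$1-2y_d\le\|\theta_d\|_2^2\le\min\{1-y_d,\ 1-2y_d+2y_d^2\}.\tag{A.5}$$
By Lemma 2 and Chernoff's bound, for each of the finitely many $y\in[\tau^4,\tau]$ used below we may assume
$$\#\{d\le D_1:y_d<y\}=(1+o(1))D_1y^A\ge T^{0.98}.\tag{A.6}$$

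Put $\zeta=\eta_0/\eta$, so that $G_{de}=\zeta\kappa R_{de}$. If $\zeta>1+3\tau^3$, every regular candidate with $y_d<\tau^3/4$ has $G_{dd}>1+\tau^3$. If $\zeta<1-3\tau^3$, no regular candidate has $G_{dd}>1-\tau^3$. In both cases E1 fails. If $\zeta=1$, the same estimates show that E1 holds.

Suppose then that $|\zeta-1|\le3\tau^3$. Every accurate pair satisfies
$$G_{de}=\langle\theta_d,\theta_e\rangle+O(\tau^3).\tag{A.7}$$
Since $E\|\theta_d\|_2^2=(1+A\|\pi\|_2^2)/(1+A)$, Hoeffding's inequality lets us assume that the average in E2 is $1/(1+A)+O(\tau^3)$. So E2 holds if $g=h_0$, and fails unless $|A-A_0|\le C\tau^2$. This proves part 1. From now on we assume (A.4).

*Step 2: the probes.* Let $S'=\{d\le D_1:y_d<\tau^2\}$. By (A.5) and (A.7), a regular candidate is a probe if $y_d<\tau^2-C\tau^3$, and is not a probe if $y_d>\tau^2+C\tau^3$. Hence (A.6) gives $|S\triangle S'|=o(|S'|)$.

Given $S'$, the labels $x_d$, $d\in S'$, are iid with probabilities $(1+o(1))\pi_t$, by Lemma 2. So for any fixed function $\phi$ on the topics with $|\phi|\le2$, Hoeffding's inequality lets us assume
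$$\frac1{|S|}\sum_{d\in S}\phi(x_d)=\sum_t\pi_t\phi(t)+o(1).\tag{A.8}$$
We use this for three functions $\phi$, one here and two in Step 4.

Call a probe $d$ *typical* if it is regular, it lies in $S'$, $\pi_{x_d}\ge T^{-1.01}$, and at most $\rho|S'|$ members of $S'$ have the label $x_d$. We claim that all but $o(|S|)$ probes are typical. The first two requirements have been dealt with. The third follows from (A.8), because the topics with $\pi_t<T^{-1.01}$ have total share at most $T^{-0.01}$.

The labels that violate the fourth requirement form a set of at most $T^{0.72}$ topics. A fixed set of this size has total share $O(T^{-0.03})$. By Hoeffding's inequality, it contains the labels of more than $T^{-0.02}|S'|$ members of $S'$ with probability at most $\exp(-cT^{0.94})$. There are at most $\exp(2LT^{0.72})$ such sets, so a union bound proves the claim.

*Step 3: the links.* Condition also on the proportions and words of all candidates. The references are still iid. If a reference is inadmissible with probability greater than $T^{-1/2}$, then E3 has conditional probability at most $\exp(-D_2T^{-1/2})$, which is negligible. We may therefore assume that this probability is at most $T^{-1/2}$.

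For $d\in S$, let $r_d$ be the probability that a reference is admissible and linked to $d$. By the definition of admissibility,
$$\sum_{d\in S}r_d\le\rho|S| .\tag{A.9}$$

Let $d$ be typical, with label $t$. Then $\langle\theta_d,\theta_e\rangle=\theta_{et}+O(\tau^2)$. Outside an event of probability $T^{-2}$, a clean reference $e$ is therefore linked to $d$ if $\theta_{et}>\tau+C\tau^2$, and is not linked if $\theta_{et}<\tau-C\tau^2$. By Lemma 2,
$$|r_d-\sigma_0\pi_t|\le o(\sigma_0\pi_t)+T^{-2}+a_d+a'_t,$$
where
$$a_d=P(e\text{ is unclean, admissible, and linked to }d),$$
$$a'_t=P(\theta_{et}>\tau,\text{ and }e\text{ is unclean or inadmissible}).$$

Admissibility gives $\sum_{d\in S}a_d\le\rho|S|T^{-0.34}$. At most $1/\tau$ coordinates of $\theta_e$ exceed $\tau$, so $\sum_ta'_t\le2T^{-0.34}/\tau$. Each label is carried by at most $\rho|S'|$ typical probes. It follows that
$$\sum_{d\text{ typical}}(a_d+a'_{x_d})\le T^{-1.05}|S| .$$
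By Markov's inequality, $a_d+a'_{x_d}\le T^{-1.02}=o(\pi_{x_d})$ for all but $o(|S|)$ typical probes. As $\sigma_0\ge1/2$, we conclude that
$$D_2r_d=(1+o(1))\,\mu\pi_{x_d}\qquad\text{for all but }o(|S|)\text{ probes}.\tag{A.10}$$

*Step 4: the statistic.* Keep the conditioning of Step 3. Replacing one reference changes at most $2\rho|S|$ of the counts $X_d$, so it changes $Z_f$ by at most $4\rho\|b\|_\infty=O(T^{-0.71})$. By McDiarmid's inequality, $Z_f$ is within $T^{-0.01}$ of its conditional mean, except with probability $2\exp(-cT^{0.4})$.

The count $X_d$ is binomial with parameters $D_2$ and $r_d$. Its total variation distance from the Poisson law with the same mean is at most $r_d$ (Barbour and Hall, 1984). By (A.9), the conditional mean of $Z_f$ is therefore
$$\frac1{|S|}\sum_{d\in S}\tilde\psi(D_2r_d)+O(\rho\|b\|_\infty),$$
and the last term is $o(1)$.

Since $|\tilde\psi|\le1$, the exceptional probes in (A.10) contribute $o(1)$. For the others, Lemma 3 and (A.3) give
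$$|\tilde\psi(D_2r_d)-\psi(\mu\pi_{x_d})|\le\phi_1(x_d)+o(1),\qquad\text{where }\phi_1(t)=\min\Big\{2,\frac{C}{\sqrt{L\mu\pi_t}}\Big\}.$$
Apply (A.8) to $\phi_1$ and to $\phi_2(t)=\psi(\mu\pi_t)$. We have $\sum_t\pi_t\phi_2(t)=\sum_tf(\pi_t)$, and the Cauchy–Schwarz inequality gives $\sum_t\pi_t\phi_1(t)\le C\sqrt{T/(L\mu)}$. Since $\mu\ge cK$, part 2 follows.

*Step 5: the true hyperparameter.* Let $g=h_0$. Step 1 showed that E1 and E2 hold with probability tending to 1. By Lemma 1, with probability tending to 1 all documents are clean and all pairs are accurate. Then every probe has $y_d<2\tau^2$, and a link from $e$ to $d$ requires $\theta_{ex_d}>\tau/2$. So the probes linked to a given reference carry at most $2/\tau$ different labels.

By Lemma 2, the expected number of candidates with $\theta_{dt}>1-2\tau^2$ is at most $CT^{-3/4}D_1\tau^{2A}$, and this bound exceeds $T^{0.2}$. By Chernoff's bound and (A.6), with probability tending to 1 every label is carried by $O(T^{-3/4}|S|)$ probes. Each reference is then linked to $O(T^{-3/4}|S|/\tau)$ probes, which is fewer than $\rho|S|$. This gives E3 and proves part 3. $\square$

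### A.3 Completion of the Proof

Apply part 1 of Proposition 1 to $\hat h$, with $M=T^B$ and $\delta=T^{-1/3}$. Here $K(\hat A)=O(TL)$ and $\log|\mathcal N|=O(T^{1/3}L^2)$. We obtain $\hat g\in\mathcal N\cap\mathcal H^+$ whose coordinates, after reordering, are within a factor $1+o(1)$ of those of $\hat h$, and for which
$$m_{\boldsymbol w}(h_0)\le m_{\boldsymbol w}(\hat h)\le e^{CT^{1/3}L}\,m_{\boldsymbol w}(\hat g).\tag{A.11}$$

Call $g\in\mathcal N\cap\mathcal H^+$ *far* if (A.4) fails or $\|\pi^\downarrow-\pi_0^\downarrow\|_1>2\epsilon_T$. For each far $g$, let $f_g$ attain the maximum in (A.1) for $\pi$ and $\pi_0$, and put
$$\mathcal E_g=\mathcal E\cap\Big\{\Big|Z_{f_g}-\sum_tf_g(\pi_{0t})\Big|\le\epsilon_T\Big\}.$$
By Lemma 4, both $P_g(\mathcal E_g)$ and $P_{h_0}(\mathcal E\setminus\mathcal E_g)$ are $O(\exp(-T^{0.35}))$. By (A.11),
$$P_{h_0}(\hat g\text{ is far})\le P_{h_0}(\mathcal E^c)+\sum_{g\text{ far}}\Big[P_{h_0}(\mathcal E\setminus\mathcal E_g)+e^{CT^{1/3}L}P_g(\mathcal E_g)\Big].$$
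The right side tends to 0, because $0.35>1/3$. All three assertions of the theorem follow, since $\hat g$ and $\hat h$ differ by factors $1+o(1)$ and the loss is bounded. $\square$

## B Proof of Theorem 2

We use the following consequence of Han et al. (2018, Theorem 1). Given $k'\gtrsim T'/\log T'$ iid draws from an unknown distribution $p$ on $T'$ points, the minimax expected $\ell_1$ error for estimating $p^\downarrow$ is at least $c\sqrt{T'/(k'\log k')}$.

Take $T'=\lfloor T/2\rfloor$ and $k'=3k$, where $k=\lceil\max(K,T/\log T)\rceil=O(T\log T)$. The bound is then at least $c\min\{1,\sqrt{T/(K\log T)}\}$. We convert an estimator $\tilde\pi$ for LDA into an estimator of $p^\downarrow$. We may assume that $\tilde\pi$ is nonnegative and sorted.

Let $\hat p$ be the empirical distribution of the first $k$ draws, and let $H=\{t:\hat p_t>T^{-3/4}/4\}$. By Chernoff's bound, with probability $1-o(1)$,
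$$\{t:p_t>T^{-3/4}/2\}\subset H\subset\{t:p_t>T^{-3/4}/8\}.$$
The sum of $|\hat p_t-p_t|$ over the last set has expectation at most $\sqrt{8T^{3/4}/k}=o(1)$. Both statements are uniform in $p$.

Modify each of the other $2k$ draws in two stages. If it lies in $H$, replace it by a uniform draw from $\{T'+1,\ldots,T\}$. Then, with probability $1/T$, replace the result by a uniform draw from $\{1,\ldots,T\}$. Given the first $k$ draws, the modified draws are iid from some $\pi$. On the event above, $T^{-2}\le\pi_t\le T^{-3/4}$ for all $t$, so $(A\pi,\eta)\in\mathcal H_T$.

Use the modified draws as the fresh draws in the urn of Section 2. The number needed is a sum of independent Bernoulli variables with mean $K\le k$, so the supply suffices with probability $1-o(1)$. Generate $\boldsymbol\beta$ and $\boldsymbol w$, and compute $\tilde\pi$.

Up to an error $O(1/T)$ in $L^1$, the function $U_p-U_\pi$ is the counting function of $(p_t)_{t\in H}$ minus that of $T-T'$ equal masses with total $p(H)$. Replacing $p$ by $\hat p$ in this description costs $o(1)$ in expected $L^1$ error on the event above. Adding the result to $U_{\tilde\pi}$ gives an estimate of $U_p$, and we choose a distribution on $T'$ points whose counting function is nearest to it in $L^1$. This at most doubles the error, and the loss on the exceptional events is at most 2.

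By (A.1), the resulting estimator has risk at most $2\sup E\|\tilde\pi-\pi^\downarrow\|_1+o(1)$. The theorem follows. $\square$

## C Proof of Theorem 3

Take $\delta=D^{-1/5}/2$. Under any $g\in\mathcal N$, the conditional probability of a word given any of the other words is at least $\eta/(V\eta+N)\ge e^{-C\ell}$. The log conditional probability of a document given the others thus lies in $[-Cn\ell,0]$. So replacing one document changes $\log m_{\boldsymbol w}(g)$ by at most $Cn\ell$. McDiarmid's inequality and (2.3) give
$$E\max_{g\in\mathcal N}\{\log m_{\boldsymbol w}(g)-D\bar s(g)\}\le Cn\ell\sqrt{D\log|\mathcal N|}\le Cn\ell^2D^{3/5}.$$

Let $g$ be given by part 2 of Proposition 1. Averaging the second inequality there over a fresh corpus $\boldsymbol w'$ gives $D\bar s(\hat h)\ge D\bar s(g)-N\delta^2-4$. Together with the first inequality, this yields
$$\log m_{\boldsymbol w}(\Pi)\le\log m_{\boldsymbol w}(\hat h)\le D\bar s(\hat h)+\{\log m_{\boldsymbol w}(g)-D\bar s(g)\}+2N\delta^2+8 .$$
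Taking expectations and using $N\delta^2\le nD^{3/5}$ proves part 1.

For part 2, let $E'$ denote expectation over a fresh corpus $\boldsymbol w'$ of $D-k$ documents from $P$. By telescoping,
$$\sum_{d=D-k}^{D-1}\big(s_d(h_0)-s_d(\hat h)\big)=D\big(\bar s(h_0)-\bar s(\hat h)\big)+E'\log\frac{m_{\boldsymbol w'}(\hat h)}{m_{\boldsymbol w'}(h_0)} .$$
Part 1, applied given $\boldsymbol\beta$, bounds the expectation of the first term by $Cn\ell^2D^{3/5}$. In the second term, replace the numerator by its maximum over $\mathcal H$. After averaging over $\boldsymbol\beta$, the corpus $\boldsymbol w'$ has probability $m_{\boldsymbol w'}(h_0)$. Jensen's inequality and (2.4) then bound the expectation by $CN^{1/3}\ell^2\le Cn\ell^2D^{3/5}$. $\square$

## D Proof of Theorem 4

All the marginal likelihoods are invariant under permutations of the vocabulary. We may therefore compute scores under the law $Q$ of the corpus when the set of $J$ words is chosen uniformly at random. If $\boldsymbol w$ has $k\le J$ distinct words, then
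$$Q(\boldsymbol w)=\frac{J(J-1)\cdots(J-k+1)}{V(V-1)\cdots(V-k+1)}\,J^{-D}.$$

Let $h^*$ have $\alpha_t=1$ for $t\le J$, and all other coordinates equal to $1/M$. In (2.1), keep only the terms that give each distinct word its own label among the first $J$. This gives
$$m_{\boldsymbol w}(h^*)\ge\frac{J(J-1)\cdots(J-k+1)}{V^k\,(J+T/M)^D\,(1+V/M)^D}\ge(1-o(1))\,Q(\boldsymbol w).$$
Let $P_\Pi$ be the law of the corpus under the fully Bayes model. Then
$$D\big(\bar s(h^*)-\bar s(\Pi)\big)\ge\mathrm{KL}(Q\,\|\,P_\Pi)-o(1).$$
Theorem 3 gives $E\bar s(\hat h)\ge\bar s(h^*)-o(1)$. So it suffices to show that this divergence is at least $cT$.

Call a word *new* if it has not occurred earlier in the corpus. Let $\mathcal F$ be the event that there are at most $J$ new words in all, at least $J/5$ in positions $(J,2J]$, and at most $J/1000$ in positions $(50J,100J]$. Under $Q$, the last two counts have means $(e^{-1}-e^{-2}+o(1))J$ and at most $e^{-50}J$. McDiarmid's inequality gives $Q(\mathcal F)\to1$.

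Now work under $P_\Pi$, given $(a,b,\eta)$, and put $\kappa=V\eta$. The shares are $\mathrm{Dir}_T(a,\ldots,a)$. Given the first $j$ words and labels, with $k_j$ distinct words and label counts $N_t$, the next word is new with probability $(1-k_j/V)r_j$, where
$$r_j=\frac1{Ta+j}\sum_{t=1}^T\frac{\kappa(a+N_t)}{\kappa+N_t}.$$
If $\kappa\ge a$, the sum is nondecreasing in $j$. If $\kappa<a$, it lies between $Ta/2$ and $Ta$ as long as at most $T/2$ labels have been used. Consequently, if the corpus uses at most $T/2$ labels, then $r_{j'}\ge r_j/200$ for $J\le j\le j'<T$. On $\mathcal F$, one of three things must therefore happen.

1. More than $50J$ labels are used, yet there are at most $J$ new words.
2. We have $r_j\le1/10$ throughout $[J,2J)$, yet there are at least $J/5$ new words in $(J,2J]$.
3. We have $r_j\ge1/2000$ throughout $[50J,100J)$, yet there are at most $J/1000$ new words in $(50J,100J]$.

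The first word with a given label is uniform on the vocabulary, so the first event has probability at most $2^{50J}(T/V)^{49J}$. In the other two, a count of new words differs from the sum of its conditional probabilities by at least $J/50$. By Azuma's inequality, each has probability at most $e^{-cT}$.

These bounds do not depend on $(a,b,\eta)$, so $P_\Pi(\mathcal F)\le3e^{-cT}$. Hence, for large $T$,
$$\mathrm{KL}(Q\,\|\,P_\Pi)\ge Q(\mathcal F)\log\frac1{P_\Pi(\mathcal F)}-\log2\ge cT .\qquad\square$$
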